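# What a count-min sketch can learn about low-frequency tokens: sharp limits under power-law streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The count-min sketch (CMS) compresses a stream of tokens into $N$ rows of $J$ hashed counters. Dolera, Favaro and Peluchetti improved its estimates for low-frequency tokens by fitting a Pitman–Yor process prior to the counters. In this paper, we determine when the low-frequency part of a stream can be learned from the counters, and when it can only come from a prior. Consider the streams in which, for every $x\ge1$, at most $kx^{-\alpha}$ types occur $x$ times or more. For $\alpha<2$, we prove that recovering the number of distinct types, or the number of types of a given frequency, within $\varepsilon k$ takes width
$$J\asymp \frac{k\,\log^{\alpha}(1/\varepsilon)}{(\log k)^{1+\alpha}},$$
and we also find the order for every $\alpha\geq2$. Recovery thus remains possible well beyond the coupon-collector limit $J\asymp k/\log k$, at which the last empty counter disappears. For arbitrary streams of length $m$ and error $\varepsilon m$, the optimal width is of order $m\log(1/\varepsilon)/(\log m)^2$. One explicit estimator, which reads a single row and needs no tuning, attains all these rates. The lower bounds hold even with polynomially many rows. For Pitman–Yor and Zipf streams we obtain a dichotomy. Above the critical width, the frequency spectrum and the posterior distribution of a typical point query are recovered without a prior. Below it, the number of singletons can be multiplied by any constant with no detectable effect on the sketch.

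## 1 Introduction

A sketch is a small randomized summary from which statistics of a large data stream are later reconstructed. The count-min sketch (CMS) of Cormode and Muthukrishnan (2005) hashes each token into one counter in each of $N$ rows. It answers a point query, that is a request for the frequency of a token, with the smallest of these counters. The answer is accurate for frequent tokens. In power-law data, however, most distinct tokens occur only a few times, and their counters consist almost entirely of collisions.

Bayesian nonparametric (BNP) versions of the CMS address this difficulty through a model for the stream. Cai et al. (2018) used a Dirichlet process prior. Dolera et al. (2023) used a Pitman–Yor process (PYP) prior, estimated its two parameters from the counters, and reported large gains for low-frequency tokens. Favaro and Sesia (2022) and Beraha et al. (2024) applied the same priors to recover the number $K$ of distinct types and the frequency spectrum $(M_l)_{l\ge1}$, where $M_l$ counts the types of frequency $l$. The distribution of the collision noise can be read off the counters (Ting, 2018), but in these BNP methods the spectrum comes from a parametric family. This leaves open the question behind learning-augmented sketching: how much do the counters themselves say about the low-frequency tokens?

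The prior-free methods that we know of rely on empty or nearly empty counters. Linear counting (Whang et al., 1990) estimates $K$ from the fraction of empty counters, and it is undefined once $K$ exceeds about $J\log J$. The EM algorithm of Kumar et al. (2004) for the spectrum starts from that estimate. Chen et al. (2023) analyse an inversion of the collisions, after subsampling the types so that $K/J$ is bounded. A related statistical problem is decompounding (Buchmann and Grübel, 2003), in which $K/J$ plays the role of the Poisson intensity. There, Duval (2014) proved impossibility results for polynomially growing intensities, and Coca (2018) discussed slowly growing ones. To our knowledge, no method was known to recover a power-law spectrum nonparametrically when $K\gg J\log J$, and the true limit was unknown.

### 1.1 Our contributions

We determine this limit up to constant factors.

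First, we construct an estimator of $K$ and of the $M_l$'s with an error bound for arbitrary streams (Theorem 2). For power-law streams of index $\alpha<2$, it is consistent as long as $K\ll J(\log J)^{1+\alpha}$.

Second, we show that beyond this range a power-law stream has a twin (Theorem 4). The twin is an explicit stream with the same length and the same large frequencies, but a different number of rare types. The laws of their sketches differ by an arbitrary negative power of $J$. Both streams are deterministic and no Poisson approximation is made, so the result covers polynomially many rows.

Together, these results give the minimax width for every tail index, jointly in the size of the stream and in the accuracy (Theorem 6). They also give the rank down to which the rank-frequency curve is visible (Corollary 7), and a dichotomy for PYP streams, including their point queries (Theorem 8).

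Several ideas are borrowed. Taking the logarithm of an empirical transform is standard in decompounding. Extrapolation of logarithmic degree and moment matching come from the estimation of unseen species from a sample (Raskhodnikova et al., 2009; Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2018). Our perturbation of the spectrum is related to the polynomials with a high-order zero at $1$ of Borwein et al. (1999), and to the analytic functions used by Polyanskiy et al. (2017) for population recovery.

### 1.2 Organization of the paper

Section 2 introduces the estimator and proves its error bound. Section 3 presents the twin streams, the minimax width and the consequences for the PYP prior. Section 4 discusses limitations and open problems. The remaining proofs are in the appendices.

## 2 A prior-free estimator of the frequency spectrum

### 2.1 The CMS and the frequency spectrum

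Consider a stream of $m$ tokens with $K$ distinct types, of frequencies $f_1,\dots,f_K\ge1$. Set
$$M_l=\#\{i:f_i=l\},\qquad R(x)=\#\{i:f_i\ge x\},\qquad \Psi(t)=\sum_{i=1}^K\min\{1,t^2f_i^2\}.$$
The function $\Psi$ is nondecreasing, and $\Psi(2t)\le4\Psi(t)$.

The CMS consists of the counters $C_{n,j}=\sum_i f_i\mathbf 1\{h_n(i)=j\}$, for $n\in[N]$ and $j\in[J]$. We assume that the buckets $h_n(i)$ are independent and uniform on $[J]$. Within a row, this is the allocation that arises in the model of Dolera et al. (2023), where labels are drawn from a non-atomic distribution that gives mass $1/J$ to each bucket. Unless stated otherwise, the stream is fixed and probabilities refer to the hashing. The rows are then i.i.d.

Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 The estimator

We use only the first row, and write $C_j=C_{1,j}$. Define
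$$G(z)=\sum_{i=1}^K(1-z^{f_i})=K-\sum_{l\ge1}M_lz^l,\qquad \hat G(z)=-J\log\Big(\frac1J\sum_{j=1}^Jz^{C_j}\Big).$$
Linear counting is $\hat G(0)$. When no counter is empty, $\hat G$ is still accurate on a short interval ending at $1$.

**Lemma 1.** *Let $J\ge2$, $t\in(0,1)$ and $\Psi(t)\le\frac12J\log J$. For every $z\in[1-t,1]$,*
$$\Pr\big[|\hat G(z)-G(z)|>J^{4/5}\big]\le32J^{-1/10}.$$

*Proof.* Put $y_i=1-z^{f_i}\le\min\{1,tf_i\}$, so that $\sum_iy_i^2\le\Psi(t)$. Let $Y=J^{-1}\sum_jz^{C_j}$, whose mean is $\mu=\prod_i(1-y_i/J)$. For $j\ne j'$ we have $\mathbb E[z^{C_j+C_{j'}}]=\prod_i(1-2y_i/J)\le\mu^2$. Therefore
$$\frac{\operatorname{Var}Y}{\mu^2}\le\frac{\mathbb E[z^{2C_1}]}{J\mu^2}=\frac1J\prod_i\Big(1+\frac{y_i^2(1-1/J)}{J(1-y_i/J)^2}\Big)\le\frac{e^{\Psi(t)/(J-1)}}{J}\le\frac2{\sqrt J}.$$
By Chebyshev's inequality, $|Y/\mu-1|\le J^{-1/5}/4$ outside an event of probability at most $32J^{-1/10}$. In that case $|\hat G(z)+J\log\mu|\le J^{4/5}/2$. Finally, $0\le-J\log\mu-G(z)\le\sum_iy_i^2/J\le\frac12\log J\le J^{4/5}/2$. ∎

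Since frequencies are positive, $|G|\le2K$ on the complex unit disc. This bound lets us continue $G$ from the short interval to the origin. Throughout the paper,
$$D=\lfloor(\log J)/30\rfloor .$$

The length of the interval is chosen from the data. Consider the grid of points $u=2^i/\log J\le1/4$, with integer $i\ge0$. Say that $u$ *passes* if
$$2\hat G(1-u)-\hat G\big((1-u)^2\big)\le(J\log J)/100 .$$
Let $\hat t$ be the largest grid point that passes together with all the smaller ones. If there is none, let $\hat t=1/\log J$. Put $z_i=1-i\hat t/D$ for $i=1,\dots,D$, and
$$b(z)=\prod_{i=1}^D\frac{z-z_i}{1-z_iz},\qquad \tilde G(z)=\sum_{i=1}^D\frac{b(z)}{(z-z_i)\,b'(z_i)}\,\hat G(z_i).\tag{1}$$
The estimators are the Taylor coefficients in $\tilde G(z)=\hat K-\sum_{l\ge1}\hat M_lz^l$. Computing $\hat K$ takes $O(J\log J)$ elementary operations.

**Theorem 2.** *Let $J$ exceed an absolute constant. Take any stream and any $t\in[1/\log J,\,1/4]$ with $\Psi(t)\le(J\log J)/200$. With probability at least $1-J^{-1/20}$, we have $\hat t\ge t/2$ and*
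$$|\hat K-K|\le\Delta,\qquad|\hat M_l-M_l|\le2^l\Delta\ \text{ for all } l\ge1,\qquad\text{where }\ \Delta=4KJ^{-\hat t/180}+J^{9/10}.$$

*Proof.* There are three steps: i) the choice of $\hat t$; ii) the interpolation error; iii) the propagation of the noise.

i) Call a grid point $u$ *safe* if $\Psi(2u)\le\frac12J\log J$. Apply Lemma 1 at $(1-u)^2$ and at $1-iu/D$, for $i\le D$ and for every safe $u$. These are $O(\log^2J)$ points. Hence, with probability at least $1-J^{-1/20}$, the error of $\hat G$ is at most $J^{4/5}$ at all of them. We work on this event.

At a safe $u$, the test statistic is within $3J^{4/5}$ of $\sum_i(1-(1-u)^{f_i})^2$, which lies between $0.39\,\Psi(u)$ and $\Psi(u)$. Thus every grid point $u\le t$ is safe and passes, and so $\hat t\ge t/2$. If a safe $u$ passes, then
$$\Psi(4u)\le16\Psi(u)\le\frac{16}{0.39}\Big(\frac{J\log J}{100}+3J^{4/5}\Big)\le\frac12J\log J,$$
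so the next grid point is safe. By induction, $\hat t$ is safe.

ii) Let $G^*$ be given by (1) with $G(z_i)$ in place of $\hat G(z_i)$. For $|z|\le1/2$, the residue theorem gives
$$G(z)-G^*(z)=\frac{b(z)}{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{G(\zeta)\,\mathrm d\zeta}{b(\zeta)(\zeta-z)} .$$
As $|b|=1$ on the unit circle, the right-hand side has modulus at most $4K|b(z)|$. Moreover,
$$|b(z)|\le\prod_i\frac{1+2z_i}{2+z_i}\le\exp\Big(-\frac13\sum_i(1-z_i)\Big)=e^{-\hat t(D+1)/6}\le J^{-\hat t/180}.$$

iii) Since $1-z_iz_j\le(i+j)\hat t/D$,
$$|b'(z_i)|\ge\prod_{j\ne i}\frac{|i-j|}{i+j}=2\binom Di^{-1}\binom{D+i}i^{-1}\ge8^{-D}.$$
For $|z|\le1/2$ we have $|z-z_i|\ge1/4$, and so $|\tilde G(z)-G^*(z)|\le4D8^DJ^{4/5}\le J^{9/10}$.

Therefore $|\tilde G-G|\le\Delta$ on the disc $|z|\le1/2$, and Cauchy's estimates complete the proof. ∎

### 2.3 The rank-frequency curve

The same statistics count the types above any frequency $x$.

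**Proposition 3.** *For each $\varepsilon\in(0,1)$ there is a constant $A$ such that the following holds for large $J$. For every $x\ge1$ there is an estimator $\hat R(x)$, computed from one row, such that every stream with $\Psi(A/(x\log J))\le\frac12J\log J$ satisfies*
$$R((1+\varepsilon)x)-\Delta\le\hat R(x)\le R((1-\varepsilon)x)+\Delta\tag{2}$$
*with probability at least $1-J^{-1/20}$, where $\Delta=\varepsilon\Psi(1/x)+J^{9/10}$.*

The proof is in Appendix A.

## 3 Optimality under power-law streams

For $\alpha>0$, let $\mathcal P_\alpha(k)$ be the set of streams with $R(x)\le kx^{-\alpha}$ for all $x\ge1$. For $t\in(0,1]$, set
$$\psi_\alpha(t)=\begin{cases}t^\alpha&\text{if }\alpha<2,\\ t^2\log(e/t)&\text{if }\alpha=2,\\ t^2&\text{if }\alpha>2.\end{cases}$$
Then $\psi_\alpha(t)\asymp t^2\sum_{l\le1/t}l^{1-\alpha}$. The ratio $\psi_\alpha(t)/t^2$ is nonincreasing, and $\psi_\alpha(t)/t^{\alpha\wedge1}$ is nondecreasing. On $\mathcal P_\alpha(k)$,
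$$\Psi(t)=2t^2\int_0^{1/t}xR(x)\,\mathrm dx\le Ck\,\psi_\alpha(t).\tag{3}$$

### 3.1 Streams that the CMS cannot tell apart

The estimator (1) sees $G$ only near $z=1$. We now show that a suitable change of the spectrum, whose generating function is very flat at $1$, is invisible to every estimator. For a real polynomial $p(z)=\sum_lp_lz^l$ and $0<a\le D/2$, put
$$\nu(z)=\sum_{l\ge0}\nu_lz^l=p(z)\Big(\frac{1-z}{1-\rho z}\Big)^D,\qquad\rho=1-\frac aD.\tag{4}$$
Write $x^\pm=\max\{\pm x,0\}$ and $X=\lfloor(\log J)^3\rfloor$.

**Theorem 4.** *Fix $\alpha>0$ and an integer $B\ge1$. There is $\Lambda=\Lambda(\alpha,B)\ge1$ such that the following holds for each fixed $p$ and $a_0>0$, and all large $J$. Let $a\in[a_0,D/2]$, $L=\lceil\Lambda(\log J)/a\rceil$ and $W\in[J^{1/2},J^2]$. Suppose that a stream satisfies*
$$M_l\ge\frac{J\log J}{\psi_\alpha(1/L)}\,l^{-1-\alpha}\qquad(1\le l\le L),\tag{H1}$$
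$$M_l\ge4W\nu_l^-+(W+J)J^{-1/20}\qquad(1\le l\le X).\tag{H2}$$
*Then there is a stream of the same length, with spectrum $(M'_l)$ and $K'$ types, such that:*

*i) $|M_l'-M_l-W\nu_l|\le WJ^{-1/15}$ for $1\le l\le X$, and $M_l'=M_l$ for $l>X$;*

*ii) $|K'-K+W\nu_0|\le WJ^{-1/15}$;*

*iii) the laws of one row of the two sketches are within $J^{-B}$ in $\ell_1$.*

The proof is in Appendix B. Because rows are i.i.d., the laws of the full sketches are within $NJ^{-B}$. The next lemma, proved in Appendix C, shows that the perturbation fits under a power law.

**Lemma 5.** *Let $s\ge1$ be an integer, and let $(1-z)^{2s+1}$ divide $p$. There is $C=C(p,s)$ such that $|\nu_l-p_l|\le Ca4^a(1+l)^{-s}$ for all $l\ge0$ and $0<a\le D/2$.*

### 3.2 The minimax width

For a class $\mathcal C$ of streams, let $J^*(\mathcal C,\Delta,N)$ be the smallest $J$ for which some function of the $N\times J$ sketch is within $\Delta$ of $K$, with probability at least $2/3$, for every stream in $\mathcal C$. Let $\mathcal S(m)$ be the class of all streams of length $m$.

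**Theorem 6.** *Fix $\alpha>0$ and $B\ge1$. There is $\varepsilon_0>0$ such that, for large $k$, uniformly in $k^{-1/4000}\le\varepsilon\le\varepsilon_0$ and $1\le N\le k^B$,*
$$J^*(\mathcal P_\alpha(k),\varepsilon k,N)\asymp\frac k{\log k}\,\psi_\alpha\Big(\frac{\log(1/\varepsilon)}{\log k}\Big).\tag{5}$$
*In the same range, with $m$ in place of $k$,*
$$J^*(\mathcal S(m),\varepsilon m,N)\asymp\frac{m\log(1/\varepsilon)}{(\log m)^2}.\tag{6}$$
*Both statements also hold for the estimation of $M_l$, for any fixed $l$, with constants depending on $l$. The estimator (1) attains all the upper bounds.*

The proof is in Appendix D. For fixed $\varepsilon$, the width in (5) is $k/(\log k)^{1+\alpha}$ when $\alpha<2$, and $k/(\log k)^3$ when $\alpha>2$. It does not depend on $N$, so polynomially many rows cannot make up for rows that are too narrow.

Formula (6) may be compared with subsampling. To estimate $K$ within $\varepsilon m$ from tokens sampled at random, one needs of order $m\log(1/\varepsilon)/\log m$ of them (Wu and Yang, 2018). For this task, $J$ counters are therefore worth of order $J\log J$ sampled tokens.

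The same threshold holds at every frequency scale, however long the stream is.

**Corollary 7.** *Fix $\alpha\in(0,2)$, $B\ge1$ and a sufficiently small $\varepsilon>0$. Consider the smallest width at which (2) can be achieved with $\Delta=\varepsilon k$ and probability $2/3$ on all of $\mathcal P_\alpha(kx^\alpha)$. This width is of order $k/(\log k)^{1+\alpha}$, uniformly in $x\ge1$ and $N\le k^B$.*

Here $k$ is the rank that the power law assigns to the frequency $x$. Thus a row of $J$ counters reveals the rank-frequency curve down to a rank of order $J(\log J)^{1+\alpha}$, and no further. The proof is also in Appendix D.

### 3.3 Consequences for the PYP prior

Now let the stream be a random sample of size $m$ from a discrete distribution $P$. We assume that its weights satisfy, for some $\alpha\in(0,1)$ and $S,\beta>0$,
$$\#\{j:P_j\ge u\}=Su^{-\alpha}\big(1+O(u^\beta)\big)\qquad\text{as }u\to0.\tag{7}$$
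A Zipf distribution with exponent $1/\alpha$ satisfies (7). So does $P\sim\mathrm{PYP}(\alpha,\theta)$, almost surely. Indeed, for $\theta=0$ its ranked weights are proportional to $\Gamma_j^{-1/\alpha}$, where the $\Gamma_j$'s are the points of a unit Poisson process, so (7) holds for any $\beta<\alpha/2$. For other $\theta>-\alpha$, the law of the weights is absolutely continuous with respect to this one (Pitman and Yor, 1997). For a PYP, the statements below are conditional on $P$.

Consider a point query for a type $I$ chosen uniformly among the $K$ types. Such a type typically has low frequency. As a benchmark, we take the posterior distribution of an oracle that knows the true spectrum:
$$\pi^*(l)=\Pr\big[f_I=l\mid(C_{n,j})_{n,j},\,h_1(I),\dots,h_N(I)\big].$$
Set $\hat l=\lfloor(\hat t\log J)^{1/2}\rfloor$ and $\hat\pi(l)=\mathbf 1\{l\le\hat l\}\hat M_l/\hat K$.

**Theorem 8.** *Assume (7). Let $m\to\infty$ with $J=o(m^\alpha)$ and $N$ fixed, and put $\lambda_m=J(\log m)^{1+\alpha}/m^\alpha$.*

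*i) If $\lambda_m\to\infty$, then, in probability,*
$$\frac{\hat K}K\to1,\qquad\sum_l\Big|\hat\pi(l)-\frac{M_l}K\Big|\to0,\qquad\|\hat\pi-\pi^*\|_1\to0 .$$

*ii) Let $\lambda_m\to0$, and fix $A,B\ge1$ and $\delta\in(0,1)$. With probability tending to one, there is a second stream of length $m$ with*
$$M_1'\ge AK,\qquad|M_l'-M_l|\le\delta M_l\ \ (l\ge2),\qquad M_l'=M_l\ \ (l>(\log m)^3),$$
*such that the laws of one row of the two sketches are within $m^{-B}$ in $\ell_1$. Moreover, there is $c=c(P)>0$ with the following property for large $A$. Any estimate of $\pi^*$ based on the sketch and on the buckets of $I$ has, on one of the two streams, $\ell_1$ error at least $c$ with probability at least $1/2-o(1)$.*

The proof is in Appendix E. Part ii) concerns the sampled stream itself, rather than a worst case. It does not prevent a PYP fit from being accurate on a narrow sketch when the model is correct. It shows that the conclusions of such a fit about rare tokens then rest on the prior, since the sketch cannot detect that they are wrong by an arbitrary factor.

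## 4 Discussion

We have located the width at which a CMS stops being informative about its low-frequency tokens. For the streams that motivated Dolera et al. (2023), this width is of order $K/(\log K)^{1+\alpha}$. Above it, a prior on the spectrum is asymptotically unnecessary. Below it, a power-law bound on the tail is not enough, and a stronger assumption is needed.

The results concern the information held by a given CMS. A sketch designed in advance for $K$ or for the first few $M_l$'s needs far less memory (Flajolet et al., 2007; Chen et al., 2023). Our constants, including the choice of $D$, were chosen to keep the proofs short, and we make no claim about performance at practical widths.

Several questions remain. One is the sharp constant in (5). Another is whether BNP posterior means under a sufficiently rich prior attain the rate of Theorem 2. Conservative updates, hash functions with limited independence, and superpolynomially many rows are not covered by our proofs.

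## Appendix A. Proof of Proposition 3

For $u=\cos^2\phi$, let
$$F_n(u)=\frac{\sin^2(n\phi)}{n^2\sin^2\phi}=\frac1{n^2}\sum_{i,j=1}^n\cos(2(i-j)\phi).$$
This is a polynomial of degree $n-1$ in $u$, and it maps $[0,1]$ into itself. Since $|\sin j\phi|\le|j||\sin\phi|$, we have $1-F_n(e^{-v/n^2})\le2v$ for $v\ge0$.

As $n\to\infty$, $F_n(e^{-v/n^2})$ converges to $F(v)=\sin^2(\sqrt v)/v$ locally uniformly. The bound $F_n(u)\le1/(n^2(1-u))$ makes the convergence uniform on $[0,\infty)$. The function $F$ decreases strictly on $[0,\pi^2]$, and afterwards it is at most $\pi^{-2}<F(2)$. Choose numbers with $F(1+\varepsilon)<y_1<y_*<y_2<F(1-\varepsilon)$. For large $n$, $F_n(e^{-v/n^2})$ is at least $y_2$ when $v\le1-\varepsilon$, and at most $y_1$ when $v\ge1+\varepsilon$.

Let $\Omega(y)=\Pr[\mathrm{Binomial}(d,1-y)\ge d(1-y_*)]$, a polynomial of degree at most $d$. For large $d=d(\varepsilon)$, we have $\Omega\ge1-\varepsilon$ on $[0,y_1]$. On $[y_2,1]$, a union bound over pairs of successes and Hoeffding's inequality give
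$$\Omega(y)\le\binom d2(1-y)^2\Pr[\mathrm{Binomial}(d-2,1-y_2)\ge d(1-y_*)-2]\le\frac\varepsilon4(1-y)^2 .$$

Take $n=\lfloor D/d\rfloor$, $h=1/(n^2x)$ and $\Pi=\Omega\circ F_n$. Then $\Pi(e^{-hf})$ lies in $[0,1]$. It is at least $1-\varepsilon$ for $f\ge(1+\varepsilon)x$, and at most $\varepsilon f^2/x^2$ for $f\le(1-\varepsilon)x$. Hence $\sum_i\Pi(e^{-hf_i})$ satisfies (2) with $\Delta=\varepsilon\Psi(1/x)$.

As $\Pi(1)=0$, we can write $\Pi(u)=\sum_{j=1}^Dc_j(1-u^j)$, and then $\sum_i\Pi(e^{-hf_i})=\sum_jc_jG(e^{-jh})$. By Bernstein's lemma, a polynomial of degree at most $D$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt{10})^D$ on the unit circle. Thus $|c_j|\le8^D$.

Define $\hat R(x)=\sum_jc_j\hat G(e^{-jh})$. All the nodes lie in $[1-t,1]$, where $t=Dh\le240d^2/(x\log J)$. Take $A=240d^2$. By Lemma 1, with probability at least $1-J^{-1/20}$, replacing $G$ by $\hat G$ costs at most $D8^DJ^{4/5}\le J^{9/10}$. ∎

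## Appendix B. Proof of Theorem 4

For a polynomial in one or several variables, let $\|\cdot\|$ denote the sum of the absolute values of its coefficients. This norm is submultiplicative. In the formal variables $z_1,\dots,z_J$, put
$$U_l=\frac1J\sum_{j=1}^Jz_j^l,\qquad U_0=1.$$
A row of the sketch has probability generating function $\prod_lU_l^{M_l}$. The $\ell_1$ distance between two laws is the norm of the difference of their generating functions. Multiplication by a monomial, or by a product of $U_l$'s, does not increase the norm.

### B.1 Two smoothing lemmas

The first lemma bounds the effect of moving one token between two given counters.

**Lemma 9.** *Let $1\le L\le X$, $\kappa=1/\psi_\alpha(1/L)$, $g_l=\lfloor\kappa Jl^{-1-\alpha}\rfloor$ and $\mu_0=\prod_{l\le L}U_l^{g_l}$. There is $C_*=C_*(\alpha)$ such that $\|(z_j-z_{j'})\mu_0\|\le C_*/L$ for large $J$ and all $j,j'$.*

*Proof.* Let $j\ne j'$, and hash a stream with spectrum $(g_l)_{l\le L}$. Let $E$ be the set of types sent to $\{j,j'\}$. It contains each type independently with probability $2/J$. Condition on $E$ and on the buckets of the other types. The counter $j$ then has the law $\xi$ of $\sum_{i\in E}\epsilon_if_i$, where the $\epsilon_i$'s are independent fair bits. By convexity, it suffices to bound $\mathbb E\|\xi'\|_1$, where $\xi'(y)=\xi(y-1)-\xi(y)$.

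With $y_0=(1+\sum_{i\in E}f_i)/2$,
$$\chi(t):=\sum_y\xi'(y)e^{\mathrm it(y-y_0)}=2\mathrm i\sin(t/2)\,\varphi(t),\qquad\varphi(t)=\prod_{i\in E}\cos(f_it/2).$$
The Cauchy–Schwarz inequality with weights $L^2+(y-y_0)^2$, followed by Parseval's identity, gives
$$\|\xi'\|_1^2\le\frac CL\int_{-\pi}^\pi\Big(L^2|\chi|^2+\Big|\frac{\mathrm d\chi}{\mathrm dt}\Big|^2\Big)\mathrm dt .$$
Put $Z=\sum_{i\in E}\sin^2(f_it/2)$ and $\Sigma=\sum_{i\in E}f_i^2$. Then $\varphi^2\le e^{-Z}$. By the Cauchy–Schwarz inequality, $(\mathrm d\varphi/\mathrm dt)^2\le\frac14\Sigma Ze^{1-Z}\le\Sigma e^{-Z/2}$. The integrand is therefore at most $(2+L^2t^2+2\Sigma t^2)e^{-Z/2}$.

The variable $\Sigma$ increases with $E$, and $e^{-Z/2}$ decreases with $E$. By Harris's inequality they are negatively correlated. Also, $\mathbb E\Sigma\le2\kappa\sum_{l\le L}l^{1-\alpha}\le CL^2$. Hence
$$\mathbb E\|\xi'\|_1^2\le\frac CL\int_{-\pi}^\pi(1+L^2t^2)\,\mathbb E[e^{-Z/2}]\,\mathrm dt,\qquad\mathbb E[e^{-Z/2}]\le\exp\Big(-\frac1{2J}\sum_{l\le L}g_l\sin^2\frac{lt}2\Big).$$

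For large $J$ we have $g_l\ge\kappa Jl^{-1-\alpha}/2$. Let $1/L\le|t|\le\pi$ and $\tau=|t|\wedge1$. Keep the terms with $l\le1/\tau$, for which $\sin^2(lt/2)\ge l^2t^2/\pi^2$. This gives
$$\frac1{2J}\sum_{l\le L}g_l\sin^2\frac{lt}2\ge c\,\frac{\psi_\alpha(\tau)}{\psi_\alpha(1/L)}\ge c(L|t|)^{\alpha\wedge1}.$$
The last integral is thus at most $C/L$, and $\mathbb E\|\xi'\|_1^2\le C/L^2$. ∎

The second lemma bounds the effect of splitting one type into singletons. Here the buckets involved are not revealed, and the effect is polynomially small.

**Lemma 10.** *Let $h=\lfloor J^{9/10}\rfloor$ and $\mu_1=U_1^h\prod_{l=1}^XU_l^h$. Then $\|(U_l-U_1^l)\mu_1\|\le XJ^{-2/5}$ for $0\le l\le X$.*

*Proof.* Hash $h+1$ red types of frequency $i$ and $h+1$ blue types of frequency $1$. Under a first law, all the buckets are independent. Under a second law, one uniformly chosen red–blue pair is sent to a common uniform bucket.

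The likelihood ratio of the allocations is the average, over the $(h+1)^2$ pairs, of $J\,\mathbf 1\{\text{the pair shares a bucket}\}$. Under the first law these variables are pairwise independent, with mean $1$ and variance $J-1$. Therefore
$$\|(U_{i+1}-U_iU_1)U_i^hU_1^h\|\le\frac{\sqrt{J-1}}{h+1}\le J^{-2/5}.$$
For $l\ge2$, conclude with $U_l-U_1^l=\sum_{i=1}^{l-1}(U_{i+1}-U_iU_1)U_1^{l-1-i}$. For $l\le1$ there is nothing to prove. ∎

### B.2 Construction of the second stream

Let $n=\lfloor J^{1/10}\rfloor$. Obtain $Q(z)$ from the power series $np(z)(1-\rho z)^{-D}$ by rounding every coefficient towards zero. Then
$$\|Q\|\le n\|p\|(D/a)^D.\tag{8}$$
The $l$-th coefficient of $(1-\rho z)^{-D}$ is at most
$$\rho^{l/2}(1-\sqrt\rho)^{-D}\le e^{-al/(2D)}(2D/a)^D.$$
Since $a\ge a_0$, it follows that $Q$ is a polynomial of degree at most $X-D$ for large $J$.

Define the integer polynomial
$$d(z)=\sum_{l=0}^Xd_lz^l=(1-z)^DQ(z).$$
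The rounding gives $|d_l-n\nu_l|\le2^D$. We also have $|\nu_l|\le\|p\|2^D$, because $|1-z|\le2|1-\rho z|$ on the unit circle. Note that $2^D\le J^{0.024}$. With $T=\lfloor W/n\rfloor$, these bounds give, for large $J$,
$$\|d\|\le J^{1/8},\qquad|Td_l-W\nu_l|\le T2^D+n|\nu_l|\le WJ^{-1/15}\quad(0\le l\le X).\tag{9}$$

Consider the spectra $(M_l+td_l)_{l\ge1}$, for $t=0,\dots,T$. By (H2) and (9), $Td_l^-\le M_l/4$. Each of these spectra therefore dominates $(3M_l/4)_{l\ge1}$, and it defines a stream. All these streams have the same length, because $d'(1)=0$.

We take the stream with $t=T$. Since $d(1)=0$, it has $K'=K-Td_0$ types. Claims i) and ii) now follow from (9).

### B.3 Comparison of the two sketches

Let $\mathcal A$ and $\mathcal B$ be the multisets that contain, respectively, $d_l^+$ and $d_l^-$ copies of each $l\in\{0,\dots,X\}$. They have the same cardinality $q\le J^{1/8}$ and the same sum $\sigma$. Set
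$$V_l=U_lU_1^{X-l},\qquad u_l=V_l-V_0,\qquad r=4B+11,$$
and
$$\Phi=\prod_{l\in\mathcal A}V_l-\prod_{l\in\mathcal B}V_l=U_1^{qX-\sigma}\Big(\prod_{l\in\mathcal A}U_l-\prod_{l\in\mathcal B}U_l\Big).$$

Two consecutive streams share at least $3M_l/4$ types of frequency $l$. By (H1), the product $\mu_0^D$ uses at most $M_l/30$ of them. By (H2), the product $\mu_1^{r+1}U_1^{qX-\sigma}$ uses at most $J^{19/20}/4\le M_l/4$ of them. So the difference between two consecutive generating functions is $\Phi\mu_0^D\mu_1^{r+1}$ times a product of $U_l$'s. Since $T\le J^2$, it suffices to prove that
$$\|\Phi\mu_0^D\mu_1^{r+1}\|\le3J^{-B-3}.\tag{10}$$

*Terms of high order.* Enumerate $\mathcal A$, and expand $\prod_{l\in\mathcal A}(V_0+u_l)$ over subsets of indices. The subsets of size $i\le r$ contribute $V_0^{q-i}e_i(\mathcal A)$, where $e_i(\mathcal A)$ is the $i$-th elementary symmetric function of $(u_l)_{l\in\mathcal A}$.

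Group the other subsets according to their $r+1$ smallest indices. Each group sums to a product of $r+1$ factors $u_l$ and some factors $V_l$. By Lemma 10, after multiplication by $\mu_1^{r+1}$, all the groups together have norm at most
$$(qXJ^{-2/5})^{r+1}\le J^{-(r+1)/4}=J^{-B-3}.$$
The same holds for $\mathcal B$.

*Terms of low order.* Fix $1\le i\le r$, and put $v=U_1^i$. The polynomial $U_l^i$ is the average of $y^l$ over the monomials $y=z_{j_1}\cdots z_{j_i}$, with $(j_1,\dots,j_i)\in[J]^i$. Hence $\sum_ld_lV_l^i$ is the average of
$$\sum_ld_l\,y^lv^{X-l}=(v-y)^D\sum_lQ_l\,y^lv^{X-D-l}.$$
The difference $v-y$ is an average of sums of $i$ terms, each of which is a monomial times some $z_{j'}-z_j$. Lemma 9 therefore gives $\|(v-y)\mu_0\|\le rC_*/L$. We assign one copy of $\mu_0$ to each of the $D$ factors $v-y$. By (8) and the definition of $L$,
$$\Big\|\mu_0^D\sum_ld_lV_l^i\Big\|\le\|Q\|\Big(\frac{rC_*}L\Big)^D\le n\|p\|\Big(\frac{rC_*}\Lambda\Big)^D=:\zeta .$$
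For $i=0$ the left-hand side vanishes.

Let $\varpi_i(\mathcal A)=\sum_{l\in\mathcal A}u_l^i$, which has norm at most $(2q)^i$. The binomial theorem gives $\|(\varpi_i(\mathcal A)-\varpi_i(\mathcal B))\mu_0^D\|\le2^i\zeta$ for $i\le r$. By Newton's identities, $i!\,e_i$ is a signed sum of $i!$ products of power sums, whose indices add up to $i$. Replacing $\mathcal A$ by $\mathcal B$ in one factor at a time, we obtain
$$\|(e_i(\mathcal A)-e_i(\mathcal B))\mu_0^D\|\le i(2q)^i\zeta .$$

The terms of low order thus contribute at most $r^2(2q)^r\zeta$ to (10). As $D\ge(\log J)/60$, this is at most $J^{-B-3}$ for large $J$, provided that $\Lambda$ is large enough in terms of $\alpha$ and $B$. This proves (10), and hence iii). ∎

## Appendix C. Proof of Lemma 5

Put $w(z)=z/(1-z)$ and $H(w)=(1+aw/D)^{-D}$, so that $\nu(z)=p(z)H(w(z))$. On the half-plane $\operatorname{Re}w\ge-1$ we have $|1+aw/D|\ge1-a/D\ge1/2$. It follows that $|H|\le4^a$ and $|H'|\le2a4^a$ there, and so $|H(w)-1|\le2a4^a|w|$.

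Let $|z|=1$ and $z\ne1$, so that $\operatorname{Re}w(z)=-1/2$. On the disc $|\zeta-z|\le|1-z|^2/4$,
$$\frac12\le\frac{|1-\zeta|}{|1-z|}\le\frac32,\qquad|w(\zeta)-w(z)|=\frac{|\zeta-z|}{|1-\zeta||1-z|}\le\frac12 .$$
Thus $\nu-p$ is analytic on this disc. Since $(1-\zeta)^{2s+1}$ divides $p(\zeta)$, its modulus there is at most $Ca4^a|1-z|^{2s}$.

By Cauchy's estimate, both $\nu-p$ and its $s$-th derivative are bounded by $Ca4^a$ on the unit circle. These functions are analytic in a neighbourhood of the closed unit disc, so their Taylor coefficients obey the same bound. The first gives the claim for $l<s$, and the second for $l\ge s$. ∎

## Appendix D. Proofs of Theorem 6 and Corollary 7

*Upper bounds in Theorem 6.* Take $t=720\log(8/\varepsilon)/\log k$ and $J=\lceil C_1k\psi_\alpha(t)/\log k\rceil$. For large $k$, we have $\sqrt k\le J\le k$ and $t\in[1/\log J,1/4]$. If $C_1$ is large, (3) gives $\Psi(t)\le(J\log J)/200$. Theorem 2 then yields
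$$\Delta\le4k\cdot k^{-t/720}+k^{9/10}\le\varepsilon k .$$
For $M_l$, replace $\varepsilon$ by $2^{-l}\varepsilon$. For (6), note that $\mathcal S(m)\subset\mathcal P_1(m)$.

*Lower bound in (5).* Put $u=\log(1/\varepsilon)/\log k$ and $J_1=\lfloor c_1k\psi_\alpha(u)/\log k\rfloor$, where $c_1$ is a small constant. Merging buckets turns a sketch into one whose width is any given divisor of the original width. Every $J\le J_1$ has a multiple in $(J_1/2,J_1]$. It is therefore enough to exclude widths $J\in(J_1/2,J_1]$. These satisfy $k/(\log k)^4\le J\le k$.

Take the stream with $M_l=\lfloor c_\alpha kl^{-1-\alpha}\rfloor$, where $c_\alpha=\alpha/(2\alpha+2)$. Every spectrum bounded by $(2M_l)$ belongs to $\mathcal P_\alpha(k)$. Fix an integer $s\ge1+\alpha$. We apply Theorem 4, with $\lceil2B\rceil+1$ in place of $B$, and with
$$p(z)=-(1-z)^{2s+1},\qquad a=\tfrac15\log(1/\varepsilon),\qquad W=3\varepsilon k .$$
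For $\varepsilon_0\le e^{-5}$ and large $k$, we have $1\le a\le D/2$ and $W\in[J^{1/2},J^2]$.

Since $L\le10\Lambda/u$, we have $\psi_\alpha(1/L)\ge\psi_\alpha(u)/(10\Lambda)^2$. So (H1) holds if $c_1$ is small. By Lemma 5,
$$|\nu_l|\le C8^al^{-s}\le C\varepsilon^{-1/2}l^{-1-\alpha}.$$
Hence $4W|\nu_l|\le M_l/2$ for $l\le X$, if $\varepsilon_0$ is small. Also $(W+J)J^{-1/20}\le M_l/2$ for $l\le X$ and large $k$. So (H2) holds.

The second stream has $M_l'\le2M_l$ for all $l$, and $K'-K\ge W(1-J^{-1/15})>2\varepsilon k$. The laws of the two sketches are within $NJ^{-2B-1}=o(1)$. No estimator can then be within $\varepsilon k$ of the truth with probability $2/3$ on both streams. For the estimation of $M_l$, use $p(z)=z^l(1-z)^{2s+1}$, for which $\nu_l=1$.

*Lower bound in (6).* Repeat the argument with $k=m$, $J_1=\lfloor c_1mu/\log m\rfloor$ and $s=3$. This time apply Theorem 4 with $\alpha=1/2$, to the spectrum
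$$M_l=\lfloor ml^{-3}/4\rfloor+\mathbf 1\{l\le L\}\big\lceil(J\log J)L^{1/2}l^{-3/2}\big\rceil .$$
Condition (H1) holds by construction, and (H2) holds as before. The length of the stream is at most $\pi^2m/24+2LJ\log J+L^2$, which is less than $m$ if $c_1$ is small. Before applying the theorem, add singletons to make the length exactly $m$. The second stream then also lies in $\mathcal S(m)$. ∎

*Proof of Corollary 7.* On $\mathcal P_\alpha(kx^\alpha)$, (3) gives $\Psi(1/x)\le Ck$ and $\Psi(A/(x\log J))\le Ck(A/\log J)^\alpha$. The upper bound follows from Proposition 3, applied with a small multiple of $\varepsilon$.

For the lower bound, take a stream in $\mathcal P_\alpha(3^{-\alpha}k)$ and multiply all its frequencies by $\lceil2x\rceil\le3x$. This multiplies its counters by the same integer. The new stream lies in $\mathcal P_\alpha(kx^\alpha)$, and it has $R((1\pm\varepsilon)x)=K$. An estimator satisfying (2) therefore estimates $K$ within $\varepsilon k$ on $\mathcal P_\alpha(3^{-\alpha}k)$, and Theorem 6 applies. ∎

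## Appendix E. Proof of Theorem 8

*The spectrum of the sample.* By (7), $\sum_j\min\{1,vP_j\}\le Cv^\alpha$ for all $v>0$. Hence
$$\mathbb E\Psi(t)\le C(mt)^\alpha,\qquad\mathbb ER(x)\le C(m/x)^\alpha.\tag{11}$$
Let $l\le(\log m)^3$. By (7), at least $cm^\alpha l^{-\alpha-1/2}$ weights satisfy $l\le mP_j<l+\sqrt l$. By Stirling's formula, each of the corresponding types has frequency $l$ with probability at least $c/\sqrt l$. Thus $\mathbb EM_l\ge cm^\alpha l^{-1-\alpha}$.

Multinomial counts are negatively associated, so $\operatorname{Var}R(l)\le\mathbb ER(l)\le Cm^\alpha$. Now use $K=R(1)$ and $M_l=R(l)-R(l+1)$. By Chebyshev's inequality and a union bound, with probability tending to one,
$$K\le Cm^\alpha,\qquad M_l\ge cm^\alpha l^{-1-\alpha},\qquad R(l)\le Cm^\alpha l^{-\alpha}\qquad\text{for all }l\le(\log m)^3.\tag{12}$$

*The oracle posterior.* Consider any sequence of streams with $J\to\infty$, such that $M_l/J\to\infty$ for every $l$ and the laws $(M_l/K)_l$ are tight. Write $\mu=\prod_lU_l^{M_l}$. Given $f_I=l$ and $h_n(I)=j_n$ for all $n$, the rows are independent, with generating functions $z_{j_n}^l\mu/U_l$.

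For each fixed $L$, the product $\mu/U_l$ eventually contains the factor $\mu_0$ of Lemma 9. Therefore
$$\|z_j^l\mu/U_l-\mu\|\le\|(z_j^l-U_l)\mu_0\|\le lC_*/L .$$
Letting $L\to\infty$ and using tightness, we find that the joint law of $f_I$, the buckets of $I$ and the sketch is within $o(1)$ in $\ell_1$ of the product of its three marginals. In particular,
$$\mathbb E\sum_l\big|\pi^*(l)-M_l/K\big|\to0.\tag{13}$$
This asymptotic independence, and hence (13), is preserved when buckets are merged.

*Proof of i).* Here $\log J\asymp\log m$. Choose $\omega_m\to\infty$ with $\omega_m^\alpha=o(\lambda_m)$ and $t=\omega_m/\log J\le1/4$. By (11), $\mathbb E\Psi(t)=o(J\log J)$. So Theorem 2 applies with probability tending to one, and it gives $\tau:=\hat t\log J\ge\omega_m/2$.

Since $\hat l\le\sqrt\tau\le\sqrt{\log J}$ and $J\le K$,
$$|\hat K-K|+\sum_{l\le\hat l}|\hat M_l-M_l|\le2^{\sqrt\tau+1}\big(4Ke^{-\tau/180}+J^{9/10}\big)=o(K).$$
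By (12), $\sum_{l>\hat l}M_l=o(K)$. This gives the first two claims. The third follows from (13), whose assumptions hold by (12).

*Proof of ii).* Fix a stream that satisfies (12). As in Appendix D, we may replace $J$ by a multiple in $(J_1/2,J_1]$, where now $J_1=\lfloor c_1m^\alpha/(\log m)^{1+\alpha}\rfloor$. The constant $c_1$ is chosen below.

For an integer $n\ge1$, set
$$\Gamma(z)=\frac z{n^2}(1+z+\dots+z^{n-1})^2,\qquad p(z)=-(1-z)(1-\Gamma(z))^4 .$$
Since $\Gamma(1)=1$, the polynomial $(1-z)^5$ divides $p$. Moreover,
$$p(z)+1-z=(1-z)\Gamma(z)\big(4-6\Gamma(z)+4\Gamma(z)^2-\Gamma(z)^3\big).$$
We have $\|\Gamma\|=1$, and the coefficients of $(1-z)\Gamma(z)$ are $0$ or $\pm n^{-2}$. So the right-hand side has coefficients bounded by $15n^{-2}$, and its degree is at most $8n$. Hence
$$|p_l-\mathbf 1\{l=1\}|\le960\,n^{\alpha-1}l^{-1-\alpha}\qquad(l\ge1).$$

Put $W=2AK$. By (12), there is a constant $\gamma\in(0,1/4)$ with $8W\gamma l^{-1-\alpha}\le\delta M_l$ for all $l\le(\log m)^3$. Because $\alpha<1$, we can first choose $n$ large, and then by Lemma 5 choose $a>0$ small, so that
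$$|\nu_l-\mathbf 1\{l=1\}|\le\gamma l^{-1-\alpha}\qquad(l\ge1).$$
Condition (H2) then holds for large $m$. Also $(J\log J)L^\alpha\le Cc_1m^\alpha$, so (H1) holds if $c_1$ is small.

Apply Theorem 4 with $a_0=a$, and with $\lceil2B/\alpha\rceil$ in place of $B$. It gives a stream of length $m$ whose rows are within $m^{-B}$ of the original ones in law. This stream has $M'_l=M_l$ for $l>X$, and
$$M_1'\ge W(1-\gamma-J^{-1/15})\ge AK,\qquad|M_l'-M_l|\le\frac{\delta M_l}8+WJ^{-1/15}\le\delta M_l\quad(2\le l\le X).$$

It remains to prove the last claim. By (12), $M_1/K\le1-M_2/K\le1-c_0$ for some $c_0=c_0(P)>0$. On the other hand, $M_1'/K'\ge A/(A+2)$. For large $A$, the two normalized spectra are therefore at $\ell_1$ distance at least $c_0$.

Both streams satisfy the assumptions leading to (13). The asymptotic independence proved there shows that their joint laws of the sketch and the buckets of $I$ are within $o(1)$ of each other. No output can be within $c_0/3$ of both normalized spectra. By (13), the claim follows with $c=c_0/4$. ∎
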